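\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fg}{\mathfrak{g}}

\begin{document}
\title{About the accuracy of the arcsine law when the blocks are chosen from the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arcsine law for block-rescaled empirical covariance matrices concerns one split of the $d$ variables into two halves, fixed in advance. We determine how accurately it holds for all such splits at once. For independent Gaussian variables and $n\ge d$ degrees of freedom, with $d/n\to c\in(0,1]$, the largest Kolmogorov distance to the Kesten--McKay law of ratio $d/n$ is almost surely equivalent to $\pi^{-1}\sqrt{(\log 2)(\log d)/d}$. When $c=1$, the largest distance to the arcsine law is equivalent to this quantity plus $(n-d)/(2d)$. For any deterministic family of $e^{\gamma d+o(d)}$ splits with $\gamma>0$, the same holds with $\gamma$ in place of $\log2$, whatever the geometry of the family.
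\end{abstract}

\section*{Introduction}
Let $d=2p$ and let $W$ be a $d\times d$ positive definite matrix. Call \emph{split} a set $S\subset\{1,\dots,d\}$ with $p$ elements. Write $W_{S,0}$ for the matrix obtained from $W$ by erasing the entries with exactly one index in $S$, and form the block-rescaled matrix
\[
R_S=W_{S,0}^{-1/2}\,W\,W_{S,0}^{-1/2}.
\]
Its spectrum measures the dependence between the variables in $S$ and the remaining ones. Suppose that $W$ is the empirical covariance matrix of a Gaussian sample in which the two groups are independent. \citet{M22} showed that the spectral distribution of $R_S$ tends to the arcsine law when the ratio of dimension to sample size increases to one, and conjectured a Kesten--McKay limit for smaller ratios. The conjectured limit follows from the work of \citet{W80} on canonical correlations. \citet{BHXZ} treat any number of blocks and non-Gaussian data, and prove a central limit theorem for analytic spectral statistics.

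These results fix $S$ in advance. When one searches for groups of variables, however, $S$ is chosen after seeing the data, among exponentially many candidates. We show that, for independent Gaussian variables, the limit laws survive this search, and we find the exact loss of accuracy. For a single draw from related log-gases, the Kolmogorov distance is of order $(\log d)/d$ \citep{CMN,CFLW}. Here, in every typical sample, some split is at distance of order $\sqrt{(\log d)/d}$. We identify the constant and count the splits that reach each level.

Spectra of several submatrices of one matrix have been studied from other angles. \citet{CL} treat most principal submatrices, \citet{B14} the joint fluctuations of finitely many, and \citet{DJPY} the extreme eigenvalues over all small ones. A union bound over all signings of a random frame appears in \citet[Appendix~C.2]{AS}. The order of our upper bound is within reach of Coulomb gas inequalities such as those of \citet{MM}, and the shape of the tail for a single split agrees with the computation of \citet{MNSV} for Gaussian ensembles. The main point is the matching lower bound, of which we know no earlier version. It requires showing that exponentially many strongly dependent matrices behave, for this purpose, as if they were independent.

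\section{Spectra of block-rescaled matrices along all splits}

Let $Z$ be a $d\times n$ matrix of independent standard normal variables and let $W=ZZ^\top/n$. This covers $n+1$ observations of independent Gaussian variables with unknown means and variances, since the spectrum of $R_S$ does not depend on the variances. Throughout, $p$ depends on $n$ and
\begin{equation}\label{eq:regime}
d=2p\le n,\qquad c_n:=d/n\to c\in(0,1].
\end{equation}
Almost sure statements hold however the matrices for different $n$ are coupled.

Let $F_S$ be the empirical spectral distribution function of $R_S$. Put $b_c=\sqrt{c(2-c)}$, and let $K_c$ be the distribution function of the Kesten--McKay law with density
\[
\frac{\sqrt{b_c^2-(x-1)^2}}{\pi c\,x(2-x)}\,\ind_{\{|x-1|<b_c\}} .
\]
In particular, $K_1$ is the arcsine law on $[0,2]$.

\subsection{Main result}
Informally: \textit{a search through $e^{\gamma d}$ splits moves the spectral distribution by $\pi^{-1}\sqrt{\gamma\log d/d}$, and only the number of splits matters.}

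\begin{thm}\label{thm:main}
Assume \eqref{eq:regime}. Let $\cF_n$ be deterministic families of splits such that $d^{-1}\log|\cF_n|\to\gamma\in[0,\log2]$. Then
\[
\sqrt{\frac d{\log d}}\;\max_{S\in\cF_n}\|F_S-K_{c_n}\|_\infty\longrightarrow\frac{\sqrt\gamma}{\pi}\qquad a.s.
\]
Moreover, for each fixed $x$ with $0<|x-1|<b_c$ and each choice of sign,
\[
\sqrt{\frac d{\log d}}\;\max_{S\in\cF_n}\pm\big(F_S(x)-K_{c_n}(x)\big)\longrightarrow\frac{\sqrt\gamma}{\pi}\qquad a.s.
\]
\end{thm}

The family of all splits corresponds to $\gamma=\log 2$. In the regime of \citet{M22}, we obtain the exact uniform error in the arcsine law, at whatever speed $d/n$ approaches one.

\begin{cor}\label{cor:arcsine}
In the setting of Theorem~\ref{thm:main}, with $c=1$ and $\gamma>0$,
\[
\max_{S\in\cF_n}\|F_S-K_1\|_\infty=(1+o(1))\left(\frac{n-d}{2d}+\frac1\pi\sqrt{\frac{\gamma\log d}{d}}\right)\qquad a.s.
\]
\end{cor}

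The number of exceptional splits is that of the random energy model of \citet{D81}.

\begin{cor}\label{cor:count}
Assume \eqref{eq:regime} and let $0<a<\sqrt{\log2}/\pi$. Almost surely, the number of splits with $\|F_S-K_{c_n}\|_\infty\ge a\sqrt{\log d/d}$ is $\exp\{(\log2-\pi^2a^2)d+o(d)\}$.
\end{cor}

\subsection{Further questions and open problems}
Our proof uses the rotational invariance of the Gaussian law. We do not know whether the constant is the same for other distributions of the entries. The proof also gives no efficient way to find an extremal split. Finally, one may drop randomness altogether: is there a sequence of positive definite matrices for which all splits are within $o(\sqrt{\log d/d})$ of the arcsine law?

\subsection{Main result derivation}
We first replace the eigenvalue count by a smooth statistic which satisfies an approximate Gaussian integration by parts formula. This uses the loop equation, as in \citet{J98} and \citet{BLS}, and gives the upper bound. We then show that the cross terms in this formula are negligible for all well-separated pairs of splits simultaneously. The lower bound follows by an interpolation of the kind used by \citet{NPV}.

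Below, $n$ is large. Constants $C$ may depend on $c$ and on the number $\Lambda$ in Lemma~\ref{lem:energy}.

\subsubsection*{One split}
Let $Z_S$ be the matrix formed by the rows of $Z$ indexed by $S$. Let $\phi_1,\dots,\phi_p\in(0,\pi)$ be twice the principal angles between the row spaces of $Z_S$ and $Z_{S^c}$, in random order. We add a superscript $S$ when needed. The eigenvalues of $R_S$ are $1\pm\cos(\phi_i/2)$. With $m=n-d$, the null density of canonical correlations \citep[Section~11.3]{Mu} says that the angles have density proportional to
\begin{equation}\label{eq:density}
\prod_{i<j}|\cos\phi_i-\cos\phi_j|\prod_i\sin^m(\phi_i/2).
\end{equation}
In this variable, $K_{c_n}$ corresponds to the probability density
\[
\rho(\phi)=\frac{\sqrt{\sin^2(\phi/2)-(1-c_n)^2}}{\pi c_n\sin(\phi/2)}\asymp\sqrt{\frac{\phi-\phi_*}{\phi}}\quad\text{on }[\phi_*,\pi],\qquad \phi_*=2\arcsin(1-c_n).
\]
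We set $\rho=0$ on $[0,\phi_*)$. Then $\rho$ is nondecreasing and at most $1/(\pi c_n)$. Define
\[
\Delta=\sum_i\delta_{\phi_i}-p\rho,\qquad \Delta_k=\int\cos k\phi\diff\Delta(\phi),\qquad N_S(\theta)=\Delta([0,\theta]).
\]
For each $\theta$, almost surely,
\begin{equation}\label{eq:dictionary}
(F_S-K_{c_n})\big(1\mp\cos(\theta/2)\big)=\pm N_S(\theta)/d,\qquad \|F_S-K_{c_n}\|_\infty=\|N_S\|_\infty/d.
\end{equation}
We shall use the kernel and the potential
\begin{align*}
L(\phi,\phi')&=\log|2\cos\phi-2\cos\phi'|=-2\sum_{k\ge1}\frac{\cos k\phi\cos k\phi'}{k},\\
V(\phi)&=\mathrm{const}-\int L(\phi,\phi')\rho(\phi')\diff\phi'-\frac mp\log\sin(\phi/2),\qquad V(\pi)=0 .
\end{align*}
The centred Kesten--McKay law has Stieltjes transform $(\sqrt{z^2-b_c^2}-(1-c)z)/(c(z^2-1))$. This gives
\[
V'(\phi)=-\frac{\sqrt{((1-c_n)^2-\sin^2(\phi/2))_+}}{c_n\sin(\phi/2)}.
\]
Hence $V$ is nonincreasing, vanishes on $[\phi_*,\pi]$, and satisfies
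\begin{equation}\label{eq:V}
V(\phi_*-s)\ge C^{-1}s\sqrt{s/\phi_*},\qquad 0<s<\phi_*.
\end{equation}

The first lemma is a version of the usual Coulomb gas energy bound.

\begin{lem}\label{lem:energy}
For every $\Lambda>0$ there is an event $\cE_S$, determined by the angles, such that $\Pb(\cE_S^c)\le e^{-\Lambda p}$ and, on $\cE_S$,
\[
\sum_{k\ge1}\frac{\Delta_k^2}{k(1+k/p)}\le Cp,\qquad \sum_iV(\phi_i)\le C.
\]
\end{lem}

\begin{proof}
The density \eqref{eq:density} equals $\mathcal Z^{-1}e^{-\mathcal H}$, where
\[
\mathcal H=-\frac12\iint_{\phi\ne\phi'}L\diff\Delta\diff\Delta+p\sum_iV(\phi_i).
\]
Cut $[\phi_*,\pi]$ into intervals $I_1,\dots,I_p$ of $\rho$-mass $1/p$, and let $\nu_i=p\rho\ind_{I_i}$. Under $\bigotimes_i\nu_i$, the mean of $-\mathcal H$ is
\[
-\frac12\sum_i\iint L\diff\nu_i\diff\nu_i\ge-\frac12\sum_i\log(2|I_i|)\ge\frac p2\log p-Cp.
\]
Each $\nu_i$ is at most $Cp$, and the angles can be assigned to the intervals in $p!$ ways. Jensen's inequality thus gives $\log\mathcal Z\ge\frac p2\log p-Cp$. Since $(\sin\phi)^{-1/2}$ is integrable, the variable
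\[
\mathcal H'=\mathcal H+\frac p2\log p-\frac12\sum_i\log\sin\phi_i
\]
satisfies $\E e^{\mathcal H'}\le e^{Cp}$. We take $\cE_S=\{\mathcal H'\le(\Lambda+C)p\}$.

For $j\ge p$, let
\[
L_j(\phi,\phi')=\sum_\pm\log\big|1-e^{-1/j}e^{i(\phi\pm\phi')}\big|=-2\sum_k e^{-k/j}\,\frac{\cos k\phi\cos k\phi'}{k}.
\]
The inequality $|1-re^{ia}|^2\ge r|1-e^{ia}|^2$ gives $L\le L_j+1/j$. Both kernels have integral zero in $\phi'$, so $\int|L-L_j|\diff\phi'\le C/j$. Also, $L_j(\phi,\phi)\ge\log\sin\phi-\log j-C$. Replacing $L$ by $L_j$ in $\mathcal H$ and restoring the diagonal, we obtain
\[
\mathcal H'\ge\sum_ke^{-k/j}\frac{\Delta_k^2}k+p\sum_iV(\phi_i)-\frac p2\log\frac jp-Cp.
\]
Take $j=2^sp$, multiply by $2^{-s}$ and sum over $s\ge0$.
\end{proof}

Applying the Cauchy--Schwarz inequality to the cosine series gives the following rule. If $h$ is Lipschitz on $[0,\pi]$ and $s\ge1/p$, then on $\cE_S$,
\begin{equation}\label{eq:rule}
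\|h\|_2\le M\sqrt s,\quad\|h'\|_2\le M/\sqrt s\qquad\Longrightarrow\qquad\Big|\int h\diff\Delta\Big|\le CM\sqrt p .
\end{equation}

We now build the smooth statistic. For $\theta\in(\phi_*,\pi)$, put
\[
A=(\log p)^{1/4},\qquad \ell=\tfrac14\min(\theta-\phi_*,\pi-\theta),\qquad \eta=\frac{A}{\sqrt p\,\rho(\theta)} .
\]
Call $\theta$ \emph{admissible} if $\eta\le\ell$. Note that $\eta\ge A/(C\sqrt p)$.

Fix an even smooth function $\omega$, supported in $[-1,1]$, with $0\le\omega\le1$ and $\omega(0)=1$. Let $\hat\omega$ be its Fourier transform and $\Omega(u)=\pi^{-1}\int_u^\infty\hat\omega$. Then $\Omega(u)=1+O(u)$, and $\Omega$ decays rapidly. For admissible $\theta$, define on $[0,\pi]$
\[
g(\phi)=\frac1\pi\int_\eta^\ell\omega\Big(\frac{\phi-\theta}s\Big)\frac{\mathrm ds}s,\qquad
f_s(\phi)=\frac\theta\pi+\sum_{k\ge1}\frac{2\sin k\theta}{\pi k}\,\Omega(ks)\cos k\phi,
\]
and set $\chi=g/\rho$ and $f=f_\eta-f_\ell$. Thus $f_s$ is $\ind_{[0,\theta]}$ smoothed at scale $s$. A direct computation shows that
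\begin{equation}\label{eq:conj}
g=\sum_kg_k\sin k\phi,\qquad f=\sum_kg_k\cos k\phi,\qquad g_k=\frac{2\sin k\theta}{\pi k}\big(\Omega(k\eta)-\Omega(k\ell)\big).
\end{equation}
Parseval's identity gives the first two of the following bounds, and two summations by parts give the third:
\begin{equation}\label{eq:f}
\|f_s-\ind_{[0,\theta]}\|_2\le C\sqrt s,\qquad \|f_s^{(j)}\|_2\le Cs^{1/2-j}\ \ (j=1,2),\qquad |f_s'(\phi)|\le\frac{Cs}{s^2+(\phi-\theta)^2}.
\end{equation}
The function $\chi$ is supported in $[\theta-\ell,\theta+\ell]$. On this interval $\rho\asymp\rho(\theta)$ and $|(1/\rho)^{(j)}|\le C\ell^{-j}/\rho(\theta)$ for $j\le3$. With $s_\phi=\max(\eta,|\phi-\theta|)$, we therefore have there
\begin{equation}\label{eq:chi}
|\chi(\phi)|\le\frac{C\log(\ell/s_\phi)}{\rho(\theta)},\qquad|\chi^{(j)}(\phi)|\le\frac{C}{\rho(\theta)s_\phi^{j}}\quad(j=1,2,3).
\end{equation}

Let $\mathsf p$ be the density \eqref{eq:density}, and set
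\[
H_S=\int f\diff\Delta,\qquad \cX_S=-\frac1{\pi p}\sum_i\chi(\phi_i)\,\partial_{\phi_i},\qquad D_S=\frac1{\pi p}\sum_i\frac{\partial_{\phi_i}(\chi(\phi_i)\mathsf p)}{\mathsf p}.
\]
For a Lipschitz function $\Phi$ of the angles, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[D_S\Phi]=\E[\cX_S\Phi].
\end{equation}

\begin{lem}\label{lem:linear}
Uniformly in admissible $\theta$, the variables $H_S$, $D_S$ and $\cX_SH_S$ are bounded by $p^C$. On $\cE_S$,
\[
|N_S(\theta)-H_S|\le CA\sqrt p,\qquad|D_S-H_S|\le\frac{C\sqrt p}A,\qquad\Big|\cX_SH_S-\frac1{\pi^2}\log\frac\ell\eta\Big|\le\frac{C\log p}A .
\]
\end{lem}

\begin{proof}
\emph{First bound.} Let $h^-\le\ind_{[0,\theta]}\le h^+$ be the piecewise linear functions which fall from $1$ to $0$ on $[\theta-\eta,\theta]$ and on $[\theta,\theta+\eta]$, respectively. Then $p\int(h^+-h^-)\rho\le CA\sqrt p$. By \eqref{eq:rule} and \eqref{eq:f}, $\int(h^\pm-f_\eta)\diff\Delta=O(\sqrt p)$. It remains to show that $\int f_\ell\diff\Delta=O(\sqrt p)$.

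If $\pi-\theta=4\ell$, apply \eqref{eq:rule} to $1-f_\ell$. If $\theta\le6\ell$, apply it to $f_\ell$. In the remaining case, $\theta=\phi_*+4\ell$ and $\phi_*>2\ell$. Apply it then to $f_\ell-h$, where $h$ falls linearly from $1$ to $0$ on $[\phi_*-2\ell,\phi_*-\ell]$. By Lemma~\ref{lem:energy} and \eqref{eq:V},
\[
0\le\int h\diff\Delta\le\frac{C}{V(\phi_*-\ell)}\le\frac C{\ell\rho(\theta)}\le C\sqrt p .
\]

\emph{Second bound.} Write $\chi=\sum_k\chi_k\sin k\phi$. By \eqref{eq:chi}, $\|\chi^{(j)}\|_2\le C\eta^{1/2-j}/\rho(\theta)$ for $j=1,2,3$. Splitting the sum at $k=1/\eta$ and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:wiener}
\sum_kk^j|\chi_k|\le\frac{C}{\eta^{j}\rho(\theta)}=\frac{C\sqrt p}{A\eta^{j-1}},\qquad j=1,2.
\end{equation}
Consider the kernel $\mathsf M(\phi,\phi')=\chi(\phi)\partial_\phi L+\chi(\phi')\partial_{\phi'}L$. The divided difference formula for Chebyshev polynomials gives
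\[
\mathsf M(\phi,\phi')=\sum_k\chi_k\Big(\cos k\phi+\cos k\phi'+2\sum_{j=1}^{k-1}\cos j\phi\,\cos(k-j)\phi'\Big).
\]
By definition,
\[
\pi pD_S=\sum_i\chi'(\phi_i)+\frac12\sum_{i\ne j}\mathsf M(\phi_i,\phi_j)+\frac m2\sum_i\chi(\phi_i)\cot(\phi_i/2).
\]
Since $\chi V'=0$ and $\chi\rho=g$, formula \eqref{eq:conj} yields
\[
\int\mathsf M(\phi,\phi')\rho(\phi')\diff\phi'+\frac m{2p}\chi(\phi)\cot(\phi/2)=-\int L(\phi,\phi')g'(\phi')\diff\phi'=\pi f(\phi).
\]
Now write the empirical measure as $p\rho+\Delta$. The terms without $\Delta$ add up to $-p^2\int gV'=0$, and we are left with
\[
\pi p\,(D_S-H_S)=\sum_k\chi_k\sum_{j=1}^{k-1}\Delta_j\Delta_{k-j}+\sum_i\Big(\chi'(\phi_i)-\frac12\mathsf M(\phi_i,\phi_i)\Big).
\]
The last sum is at most $2p\sum_kk|\chi_k|$ in absolute value. On $\cE_S$, the inner sum over $j$ is at most $\sum_{j<k}\Delta_j^2\le Ck(p+k)$ in absolute value. The second bound follows from \eqref{eq:wiener}.

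\emph{Third bound.} We have
\[
\cX_SH_S=-\frac1\pi\int gf'-\frac1{\pi p}\int\chi f'\diff\Delta .
\]
By \eqref{eq:f} and \eqref{eq:chi}, rule \eqref{eq:rule} applies to $\chi f'$ with $s=\eta$ and $M=C\sqrt p\,(\log p)/A$. So the second term is $O((\log p)/A)$. The first equals
\[
\frac12\sum_kkg_k^2=\frac1{\pi^2}\sum_{1/\ell<k\le1/\eta}\frac{1-\cos2k\theta}k+O(1)=\frac1{\pi^2}\log\frac\ell\eta+O(1),
\]
where the oscillating part is bounded by Abel summation, as $\ell\le C\sin\theta$.

The polynomial bounds follow from the same formulas, together with $|\Delta_k|\le2p$ and $1/\rho(\theta)\le\sqrt p$.
\end{proof}

\begin{prop}\label{prop:tail}
For each fixed $a>0$,
\[
\Pb\big(\|N_S\|_\infty\ge a\sqrt{d\log d}\big)\le\exp\{-\pi^2a^2d+o(d)\}.
\]
\end{prop}

\begin{proof}
Take $\Lambda=4\pi^2a^2+2$ and let $\theta$ be admissible. Since $\ell/\eta\le C\sqrt p$, on $\cE_S$ we have $\cX_SH_S\le\bar v$, where $\bar v=(1+o(1))(\log d)/(2\pi^2)$ does not depend on $\theta$. Let $u=(a+o(1))\sqrt{d\log d}$ and
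\[
\Psi(\lambda)=\E e^{\lambda\min(H_S,u)},\qquad 0\le\lambda\le u/\bar v.
\]
In this range, $e^{\lambda u}\Pb(\cE_S^c)\le e^{-p}$. By Lemma~\ref{lem:linear} and \eqref{eq:ibp},
\[
\Psi'(\lambda)\le\E\big[H_Se^{\lambda\min(H_S,u)}\big]\le(\lambda\bar v+\sqrt p)\,\Psi(\lambda)+1 .
\]
Hence $\Psi(\lambda)\le(1+\lambda)\exp(\lambda^2\bar v/2+\lambda\sqrt p)$. Markov's inequality at $\lambda=u/\bar v$ gives
\[
\Pb(H_S\ge u)\le\exp\{-\pi^2a^2d+o(d)\}.
\]
The same argument applies to $-H_S$. By Lemma~\ref{lem:linear}, the same bound holds for $|N_S(\theta)|$, uniformly in admissible $\theta$.

Let $\theta_j$ be the $j/p$-quantile of $\rho$. Since $\min(\int_0^\theta\rho,\int_\theta^\pi\rho)\le C\ell\rho(\theta)$, the point $\theta_j$ is admissible when $\min(j,p-j)\ge CA\sqrt p$. By monotonicity, $\|N_S\|_\infty$ exceeds the maximum of $|N_S(\theta_j)|$ over these $j$ by $O(A\sqrt p)=o(\sqrt{d\log d})$ at most. A union bound over $j$ concludes the proof.
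\end{proof}

\subsubsection*{Two splits}
From now on, fix $\theta\in(2\arcsin(1-c),\pi)$ and $\varepsilon\in(0,1)$; constants may depend on both. Then $\theta$ is admissible, $\ell\asymp1$ and $\eta\asymp A/\sqrt p$. Take $\Lambda=3$, so that all the events $\cE_S$ hold together with probability at least $1-e^{-p}$.

The \emph{overlap} of two splits is $q=1-|S\triangle T|/p$. We call them \emph{separated} if $|q|\le1-\varepsilon$.

Let $Z_S^+$ be the pseudo-inverse of $Z_S$. By \citet[Proposition~10.4]{HMT}, $\Pb(\sqrt n\|Z_S^+\|\ge2et)\le t^{-p}$ for $t\ge1$. There are at most $4^p$ splits. Hence $\kappa=\|Z\|\max_S\|Z_S^+\|$ has bounded moments of every order, and the event
\[
\mathcal B=\Big\{\|Z\|\le3\sqrt n,\ \ \max_S\|Z_S^+\|\le44/\sqrt n\Big\}
\]
fails with probability at most $e^{-p/C}$.

Let $P_S$ be the projector on the row space of $Z_S$ and put $B_S=P_S+P_{S^c}-I_n$. Let $\Pi_i^S$ project on the plane spanned by the $i$-th pair of principal vectors. On this plane $B_S$ has eigenvalues $\pm\cos(\phi_i^S/2)$, and it equals $-I$ on the orthogonal complement of all these planes.

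On $\mathcal B$, the matrix $B_S$ coincides with
\[
\tilde B_S=\varpi(Z_S^\top Z_S/n)+\varpi(Z_{S^c}^\top Z_{S^c}/n)-I_n,\qquad\varpi(x)=\min(1,44^2x).
\]
The spectrum of $\tilde B_S$ lies in $[-1,1]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for the Frobenius norm. Applying this to $x\mapsto\varpi(x^2)$ and the symmetric dilation of $Z_S/\sqrt n$ shows that
\begin{equation}\label{eq:lip}
Z\mapsto\tilde B_S\ \text{ is $(C/\sqrt n)$-Lipschitz for the Frobenius norm.}
\end{equation}

Put $x_0=\cos(\theta/2)\in(0,1)$. For small $\delta>0$, define on $[-1,1]$ the window function
\[
\psi_\delta(x)=(1+x)\sum_\pm\frac{\delta^2}{\delta^2+(x\pm x_0)^2}.
\]
It takes values in $[0,4]$ and is $(C/\delta)$-Lipschitz. It is at least $1/C$ at $\pm\cos(\phi/2)$ whenever $|\phi-\theta|\le\delta$.

The next lemma says that the spectral subspaces of separated splits are not aligned. Related estimates for deformed Wigner matrices are due to \citet{CEHK}. The proof uses the leave-one-out method \citep{BS}.

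\begin{lem}\label{lem:overlap}
For small fixed $\delta,\delta'>0$, with $C$ independent of both,
\[
\limsup_{n\to\infty}\ \max_{S,T\ \mathrm{separated}}\ \frac1n\E\tr\big(\psi_\delta(B_S)\psi_{\delta'}(B_T)\big)\le C\delta\delta'.
\]
\end{lem}

\begin{proof}
Choose maximising pairs. For each $n$, the formula $(h,h')\mapsto n^{-1}\E\tr(h(B_S)h'(B_T))$ defines a probability measure on $[-1,1]^2$. Pass to a subsequence along which the upper limit is attained, these measures converge to some $\nu$, and the overlaps converge to some $q$.

Let $J$ be the diagonal matrix with entries $1$ on $S$ and $-1$ on $S^c$. For $t\in(-1,1)$, put
\[
\alpha_\pm=\frac{1\pm t}2,\qquad G=(\alpha_+W+\alpha_-JWJ)^{-1}.
\]
Since $G^{-1}=W_{S,0}^{1/2}(I+t(R_S-I))W_{S,0}^{1/2}$, we have
\begin{equation}\label{eq:resolvent}
n^{-1}Z^\top GZ=(I+B_S)(I+tB_S)^{-1}.
\end{equation}
Primes denote the same objects for $T$ and $t'$.

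The norm $\|G\|\le(1-|t|)^{-1}\|W_{S,0}^{-1}\|$ has bounded moments. The same is true of $G_\circ$, which is defined like $G$ but without the first column $\xi$ of $Z$. Changing one column changes $G$ and $W$ by matrices of bounded rank. By the Efron--Stein inequality, all normalised traces below therefore concentrate about their means, and they have the same limits with $G_\circ$ in place of $G$. Along a further subsequence, let
\[
n^{-1}\tr G\to\fg,\qquad n^{-1}\tr G'\to\fg',\qquad n^{-1}\tr(GG')\to X_0,\qquad n^{-1}\tr(JJ'GG')\to X_1 .
\]
By symmetry, $\E G$ is a scalar matrix. Hence $n^{-1}\xi^\top G_\circ E\xi$ tends to $\fg,0,0,q\fg$ for $E=I,J,J',JJ'$ respectively, and similarly for $G'_\circ$.

Set $u_\pm=\alpha_\pm\fg/(1+\alpha_\pm\fg)$. We apply the Woodbury formula to the rank-two update $n^{-1}(\alpha_+\xi\xi^\top+\alpha_-J\xi\xi^\top J)$ and to its primed analogue. Up to vectors of norm $o(\sqrt n)$ in probability, it gives
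\begin{align*}
G\xi&\simeq(1-u_+)G_\circ\xi, & GJ\xi&\simeq(1-u_-)G_\circ J\xi,\\
G'\xi&\simeq(1-u'_+)G'_\circ\xi, & G'J'\xi&\simeq(1-u'_-)G'_\circ J'\xi,\\
G'J\xi&\simeq G'_\circ(J-qu_-'J')\xi, & G'JJ'\xi&\simeq G'_\circ(JJ'-qu_+')\xi .
\end{align*}
The moment bounds allow us to pass to expectations. By exchangeability of the columns, for $E=I$, $G'$ or $G'JJ'$,
\[
\E\tr E=\E\big[\alpha_+\langle G\xi,E\xi\rangle+\alpha_-\langle GJ\xi,EJ\xi\rangle\big].
\]
The choice $E=I$ gives $u_++u_-=c$. Put $\lambda_\pm=u_\pm u'_\pm/c$ and note that $\alpha_\pm(1-u_\pm)=u_\pm/\fg$. The other two choices give
\[
(1-\lambda_+)X_0-q\lambda_-X_1=\frac{\fg\fg'}c,\qquad(1-\lambda_-)X_1-q\lambda_+X_0=\frac{q\fg\fg'}c .
\]
The determinant of this system is $\mathfrak d=(1-\lambda_+)(1-\lambda_-)-q^2\lambda_+\lambda_-$. We check below that it is not zero. Thus
\[
X_0=\frac{\fg\fg'}{c}\cdot\frac{1-(1-q^2)\lambda_-}{\mathfrak d}.
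\]
Let $k=(1-u_+)(1-u'_+)$. Removing a column twice more, we get $n^{-1}\E\tr(GWG')\to kX_0$ and then
\[
n^{-1}\E\tr(WGWG')=n^{-1}\E\langle G\xi,WG'\xi\rangle\to k(\fg\fg'+kX_0).
\]
With $z=-1/t$ and $z'=-1/t'$, equation \eqref{eq:resolvent} turns this into
\begin{equation}\label{eq:two}
\iint\frac{(1+x)(1+x')}{(z-x)(z'-x')}\diff\nu=\frac{4u_+u'_+}{(z-1)(z'-1)}\Big(1+\frac{k\,(1-(1-q^2)\lambda_-)}{c\,\mathfrak d}\Big).
\end{equation}

Write $u_\pm=c(1\pm\zeta)/2$, with $|\zeta|<1$. The relations $\alpha_\pm\fg=u_\pm/(1-u_\pm)$ give
\[
z=-\frac{2-c}{2\zeta}-\frac{c\,\zeta}2 .
\]
This formula maps the punctured disc $0<|\zeta|^2<(2-c)/c$ conformally onto $\mathbb C\setminus[-b_c,b_c]$. On that disc, $|u_+|^2+|u_-|^2<c$. So $|\lambda_+|+|\lambda_-|<1$ by Cauchy--Schwarz, and
\[
|1-\lambda_+||1-\lambda_-|\ge(1-|\lambda_+|)(1-|\lambda_-|)\ge|\lambda_+\lambda_-|.
\]
Consequently,
\[
|\mathfrak d|\ge(1-q^2)(1-|\lambda_+|)(1-|\lambda_-|)>0 .
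\]
Hence \eqref{eq:two} extends analytically to all non-real $z,z'$.

If $z$ is near $\pm x_0$, then $\zeta$ stays away from $\pm1$, which correspond to $z=\mp1$. Both $|u_+|$ and $|u_-|$ are then bounded below, so both $|u_\pm|^2/c$ are bounded away from $1$. The right-hand side of \eqref{eq:two} is therefore bounded by $C$ for non-real $z,z'$ near $\pm x_0$. Finally, $\iint\psi_\delta(x)\psi_{\delta'}(x')\diff\nu$ is $\delta\delta'/4$ times a signed sum of the sixteen values of \eqref{eq:two} at $z=\pm x_0\pm i\delta$ and $z'=\pm x_0\pm i\delta'$.
\end{proof}

To integrate by parts with respect to one split while observing another, we lift $\cX_S$ to the data. By rotational invariance, $Z$ can be represented as
\begin{equation}\label{eq:CS}
Z_S=Y_1\mathsf C(\phi)O,\qquad Z_{S^c}=Y_2\mathsf C(0)O,\qquad Y_j=O_j\diag(s_j)O_j' .
\end{equation}
Here the $i$-th row of the $p\times n$ matrix $\mathsf C(\phi)$ is $\cos(\phi_i/2)e_i^\top+\sin(\phi_i/2)e_{p+i}^\top$. The matrices $O,O_j,O'_j$ are Haar orthogonal, and $s_j$ lists the singular values of a $p\times n$ standard Gaussian matrix $\Xi_j$. All these variables and $\phi$ are independent.

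In these coordinates, $\cX_S$ leaves $Z_{S^c}$ fixed and moves $Z_S$ with velocity $Z_S\Theta_S/(\pi p)$. The antisymmetric matrix $\Theta_S$ rotates the $i$-th principal plane at speed $\chi(\phi_i)/2$, in the direction that closes the angle. It is a function of $Z$ alone, and
\begin{equation}\label{eq:Theta}
\Theta_S^\top\Theta_S=\frac14\sum_i\chi(\phi_i^S)^2\,\Pi_i^S .
\end{equation}
Define $\Gamma_{ST}=\cX_SH_T$.

\begin{lem}\label{lem:decor}
We have $\E\max_{S,T}|\Gamma_{ST}|\le p^C$ and
\[
\E\max_{S,T\ \mathrm{separated}}|\Gamma_{ST}|=o(\log p).
\]
\end{lem}

\begin{proof}
\emph{Step 1: a deterministic bound.} Let a dot denote the derivative along $\cX_S$. Almost surely, $\cos(\phi_i^T/2)$ is a simple singular value of $P_TP_{T^c}$. Its singular vectors $y,y'$ are the principal vectors, and its derivative is $y^\top\dot P_Ty'+y^\top\dot P_{T^c}y'$. Now
\[
y^\top\dot P_Ty'=y^\top Z_T^+\dot Z_T(I-P_T)y',
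\]
and $(I-P_T)y'$ is a vector of norm $\sin(\phi_i^T/2)$ in the range of $\Pi_i^T$. The other term is similar. Hence $|\dot\phi_i^T|\le C\kappa\|\Theta_S\Pi_i^T\|/p$, and
\begin{equation}\label{eq:Gamma}
|\Gamma_{ST}|\le\frac{C\kappa}p\sum_i|f'(\phi_i^T)|\,\|\Theta_S\Pi_i^T\| .
\end{equation}
In particular, $|\Gamma_{ST}|\le\kappa p^C$. This proves the first claim, and allows us to discard events of probability $O(e^{-p/C})$. We work on $\mathcal B$ and on all the $\cE_S$.

Fix a small $\delta>0$. Only constants written $C_\delta$ depend on it, and $n$ is large given $\delta$. By \eqref{eq:chi} and \eqref{eq:Theta},
\[
\Theta_S^\top\Theta_S\preceq C_\delta I+C(\log p)^2\psi_\delta(B_S).
\]
Put
\[
a_i=\tr\big(\Pi_i^T\psi_\delta(B_S)\big),\qquad w_i=\frac1p\,\frac\eta{\eta^2+(\phi_i^T-\theta)^2},\qquad\mathcal I=\{i:|\phi_i^T-\theta|\le\delta^2\}.
\]
Rule \eqref{eq:rule} gives
\[
\sum_iw_i\le C,\qquad|\mathcal I|\ge\delta^2p/C,\qquad\sum_ia_i\le\tr\psi_\delta(B_S)\le C\delta p .
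\]
Also, $\sum_{i\notin\mathcal I}w_i\le\eta/\delta^4\to0$, and $|f'(\phi_i^T)|\le C(pw_i+1)$ by \eqref{eq:f}. So \eqref{eq:Gamma} and Cauchy--Schwarz yield
\begin{equation}\label{eq:reduce}
|\Gamma_{ST}|\le C_\delta+C(\log p)\Big(\delta+\sum_{i\in\mathcal I}w_ia_i\Big)^{1/2}.
\end{equation}

\emph{Step 2: flattening the weights.} The weights $w_i$ live on the scale $\eta$, whereas Lemma~\ref{lem:overlap} concerns fixed scales. Let $\bar w\le C/(\delta^2p)$ be the average of the $w_i$ over $\mathcal I$. We claim that, outside an event of probability $e^{-p}$, all pairs $S,T$ satisfy
\begin{equation}\label{eq:flat}
\Big|\sum_{i\in\mathcal I}(w_i-\bar w)a_i\Big|\le C\delta .
\end{equation}
Use the representation \eqref{eq:CS} for the split $T$. Condition on $O$ and on angles $\phi=\phi^T$ belonging to $\cE_T$. This fixes $\mathcal I$, the $w_i$ and the $\Pi_i^T$. Truncate the entries of $s_1,s_2$ at $3\sqrt n$ and replace $B_S$ by $\tilde B_S$. Call the resulting variables $\tilde a_i$; they equal $a_i$ on $\mathcal B$. Let $U=\sum_{i\in\mathcal I}(w_i-\bar w)\tilde a_i$.

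We first bound the conditional mean of $U$. The joint law of $Y_1,Y_2$ is invariant under permutations of their columns. So the conditional mean of $\tilde a_j$ equals that of $\tilde a_i$ computed with $\phi_i$ and $\phi_j$ exchanged. For $i,j\in\mathcal I$, this exchange moves $Z$ by at most $C\sqrt n\,\delta^2$ in Frobenius norm. By \eqref{eq:lip}, it changes $\tilde a_i$ by at most $C\delta$. Since the numbers $w_i-\bar w$ have sum zero and bounded absolute sum, the conditional mean of $U$ is $O(\delta)$.

Next, $\sum_{\mathcal I}(w_i-\bar w)^2\le\sum_iw_i^2\le C/(p\eta)\le Cp^{-1/2}$. By \eqref{eq:lip}, $U$ is $M$-Lipschitz in $(O_1,O_1',O_2,O_2')$ and $(M/\sqrt n)$-Lipschitz in $(\Xi_1,\Xi_2)$, where $M=C\delta^{-1}p^{-1/4}$. An $M$-Lipschitz function on a product of copies of $SO(p)$ deviates from its mean by $t$ with probability at most $2e^{-pt^2/(CM^2)}$ \citep[Theorem~5.17]{Me}. The means on different components of $O(p)^4$ differ by $O(M)=o(1)$. Combining this with Gaussian concentration in $(\Xi_1,\Xi_2)$, we see that $U$ deviates from its conditional mean by $\delta$ with probability at most
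\[
C\exp(-\delta^4p^{3/2}/C).
\]
There are at most $16^p$ pairs, so \eqref{eq:flat} follows.

\emph{Step 3: conclusion.} By \eqref{eq:lip}, the variable $n^{-1}\tr(\psi_\delta(\tilde B_S)\psi_{\delta^2}(\tilde B_T))$ is a $(C_\delta/n)$-Lipschitz function of $Z$. It thus exceeds its mean by $\delta^3$ with probability at most $e^{-n^2/C_\delta}$. Use Lemma~\ref{lem:overlap} and a union bound. Outside an event of probability $e^{-p}$, all separated pairs satisfy
\[
\bar w\sum_{i\in\mathcal I}a_i\le\frac C{\delta^2p}\tr\big(\psi_\delta(B_S)\psi_{\delta^2}(B_T)\big)\le C\delta .
\]
With \eqref{eq:reduce} and \eqref{eq:flat}, this gives $|\Gamma_{ST}|\le C_\delta+C\sqrt\delta\log p$ for all separated pairs. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

We now have everything needed for the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:tail}, a union bound over $\cF_n$ and the Borel--Cantelli lemma give the upper bounds. They also settle the case $\gamma=0$. Let $\gamma>0$. By \eqref{eq:dictionary}, it remains to bound $\max_{\cF_n}\pm N_S(\theta)$ from below, for fixed $\theta$ as above. We treat the sign $+$. For the other sign, replace $(H_S,D_S,\cX_S)$ by their negatives, which leaves $\Gamma_{ST}$ unchanged.

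Fix $\gamma'\in(0,\gamma)$. A given split fails to be separated from at most $2\sum_{j\le\varepsilon p}\binom dj$ splits. For $\varepsilon$ small enough, a greedy selection therefore gives $\mathcal C\subset\cF_n$, consisting of pairwise separated splits, with $|\mathcal C|\ge e^{\gamma'd}$. Let
\[
v=\pi^{-2}\log(\ell/\eta)=(1+o(1))\frac{\log d}{2\pi^2}.
\]
By Lemmas~\ref{lem:linear} and~\ref{lem:decor},
\begin{equation}\label{eq:input}
\E\max_{S\in\mathcal C}|H_S-D_S|=O(\sqrt p),\qquad\E\max_{S,T\in\mathcal C}\big|\Gamma_{ST}-v\ind_{\{S=T\}}\big|=o(\log p).
\end{equation}

Let $(G_S)_{S\in\mathcal C}$ be independent $\mathcal N(0,v)$ variables, independent of $Z$. For $\beta>0$ and $s\in[0,1]$, put
\[
\varphi(s)=\frac1\beta\,\E\log\sum_{S\in\mathcal C}\exp\big\{\beta(\sqrt s\,H_S+\sqrt{1-s}\,G_S)\big\}.
\]
Let $\mu_S$ be the terms of this sum, normalised to add up to one. Then
\[
\varphi'(s)=\frac1{2\sqrt s}\,\E\sum_S\mu_SH_S-\frac1{2\sqrt{1-s}}\,\E\sum_S\mu_SG_S .
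\]
In the representation \eqref{eq:CS}, the matrix $Z$ has full rank for all $\phi\in(0,\pi)^p$. So $\mu_S$ is a bounded and locally Lipschitz function of $\phi$, and $\cX_S\mu_S$ is integrable by Lemma~\ref{lem:decor}. We may thus apply \eqref{eq:ibp} conditionally on the other variables. Together with Gaussian integration by parts, this gives
\begin{align*}
\E\sum_S\mu_SD_S&=\beta\sqrt s\;\E\Big[\sum_S\mu_S\Gamma_{SS}-\sum_{S,T}\mu_S\mu_T\Gamma_{ST}\Big],\\
\E\sum_S\mu_SG_S&=\beta\sqrt{1-s}\;v\,\E\Big[1-\sum_S\mu_S^2\Big].
\end{align*}
By \eqref{eq:input}, $|\varphi(1)-\varphi(0)|\le O(\sqrt p)+\beta\,o(\log p)$. Moreover, $\varphi(1)$ and $\varphi(0)$ are within $d/\beta$ of $\E\max_{\mathcal C}H_S$ and $\E\max_{\mathcal C}G_S$, respectively. Take $\beta=M\sqrt{p/\log p}$, and let $n\to\infty$ and then $M\to\infty$. Since $\E\max_{\mathcal C}G_S\sim\sqrt{2v\log|\mathcal C|}$, we obtain
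\begin{equation}\label{eq:mean}
\E\max_{S\in\mathcal C}H_S\ge(1-o(1))\,\frac1\pi\sqrt{\gamma'd\log d}.
\end{equation}

It remains to pass to an almost sure bound. Let $h^+$ be as in the proof of Lemma~\ref{lem:linear}. Put $\hat h(x)=h^+(2\arccos|x|)$ and
\[
\tilde H_S=\frac12\tr\hat h(\tilde B_S)-\frac m2-p\int h^+\rho .
\]
On $\mathcal B\cap\cE_S$, this equals $\int h^+\diff\Delta$, which is within $CA\sqrt p$ of both $H_S$ and $N_S(\theta)$. Hence \eqref{eq:mean} also holds for $\tilde H_S$.

The function $\hat h$ is $(C/\eta)$-Lipschitz. By \eqref{eq:lip}, $\max_{\mathcal C}\tilde H_S$ is therefore a $(C\sqrt p/A)$-Lipschitz function of $Z$. It deviates from its mean by $\sqrt{p(\log p)/A}$ with probability at most $2\exp(-A(\log p)/C)$. This is summable in $n$, and so are the probabilities that $\mathcal B$ or some $\cE_S$ fails. Thus
\[
\liminf_{n\to\infty}\frac{\max_{S\in\cF_n}N_S(\theta)}{\sqrt{d\log d}}\ge\frac{\sqrt{\gamma'}}\pi\qquad a.s.
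\]
Let $\gamma'\uparrow\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arcsine}]
Let $x=1-\cos(\theta/2)$. Since $\rho$ is nondecreasing and at most $1/(\pi c_n)$,
\[
0\le K_1(x)-K_{c_n}(x)=\frac12\int_\theta^\pi\Big(\rho-\frac1\pi\Big)\le\frac{n-d}{2d}\Big(1-\frac\theta\pi\Big).
\]
By symmetry about $1$, it follows that $\|K_1-K_{c_n}\|_\infty\le(n-d)/(2d)$. The triangle inequality and Theorem~\ref{thm:main} give the upper bound.

For fixed $\theta>0$, the last inequality in the display is an equality up to $O((1-c_n)^2)$. The second part of Theorem~\ref{thm:main} then gives
\[
\max_{S\in\cF_n}\big(K_1(x)-F_S(x)\big)=(1+o(1))\left(\frac{n-d}{2d}\Big(1-\frac\theta\pi\Big)+\frac1\pi\sqrt{\frac{\gamma\log d}d}\right)\qquad a.s.
\]
Let $\theta\downarrow0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The upper bound follows from Proposition~\ref{prop:tail}, Markov's inequality and the Borel--Cantelli lemma.

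For the lower bound, fix $\pi^2a^2<\gamma<\gamma'<\log2$. Draw a family $\cF_n$ of $\lceil e^{\gamma d}\rceil$ distinct splits uniformly at random, independently of the data. By Theorem~\ref{thm:main} and Fubini's theorem, almost surely $\cF_n$ contains a split at distance at least $a\sqrt{\log d/d}$ for all large $n$.

Now condition on the data. For those $n$ with at most $e^{(\log2-\gamma')d}$ such splits, the family $\cF_n$ contains one with probability at most $e^{-(\gamma'-\gamma)d+o(d)}$, which is summable. Hence there are almost surely only finitely many such $n$. Let $\gamma'\downarrow\pi^2a^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Akbas and Sra(2026)]{AS} Akbas, E. and Sra, S. (2026). Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.
\bibitem[Bai and Silverstein(2010)]{BS} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
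\bibitem[Bao et al.(2022)]{BHXZ} Bao, Z., Hu, J., Xu, X. and Zhang, X. (2022). Spectral statistics of sample block correlation matrices. arXiv:2207.06107.
\bibitem[Bekerman et al.(2018)]{BLS} Bekerman, F., Lebl\'e, T. and Serfaty, S. (2018). CLT for fluctuations of $\beta$-ensembles with general potential. \emph{Electron. J. Probab.} 23.
\bibitem[Borodin(2014)]{B14} Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices. \emph{Moscow Math. J.} 14.
\bibitem[Chatterjee and Ledoux(2009)]{CL} Chatterjee, S. and Ledoux, M. (2009). An observation about submatrices. \emph{Electron. Commun. Probab.} 14.
\bibitem[Chhaibi et al.(2018)]{CMN} Chhaibi, R., Madaule, T. and Najnudel, J. (2018). On the maximum of the C$\beta$E field. \emph{Duke Math. J.} 167.
\bibitem[Cipolloni et al.(2024)]{CEHK} Cipolloni, G., Erd\H{o}s, L., Henheik, J. and Kolupaiev, O. (2024). Eigenvector decorrelation for random matrices. Preprint.
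\bibitem[Claeys et al.(2021)]{CFLW} Claeys, T., Fahs, B., Lambert, G. and Webb, C. (2021). How much can the eigenvalues of a random Hermitian matrix fluctuate? \emph{Duke Math. J.} 170.
\bibitem[Derrida(1981)]{D81} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24.
\bibitem[Dong et al.(2026)]{DJPY} Dong, Z., Jiang, T., Pham, T. and Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.
\bibitem[Halko et al.(2011)]{HMT} Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.
\bibitem[Johansson(1998)]{J98} Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91.
\bibitem[Ma\"ida and Maurel-Segala(2014)]{MM} Ma\"ida, M. and Maurel-Segala, \'E. (2014). Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices. \emph{Probab. Theory Related Fields} 159.
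\bibitem[Majumdar et al.(2009)]{MNSV} Majumdar, S. N., Nadal, C., Scardicchio, A. and Vivo, P. (2009). Index distribution of Gaussian random matrices. \emph{Phys. Rev. Lett.} 103.
\bibitem[Meckes(2019)]{Me} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Mordant(2022)]{M22} Mordant, G. (2022). About limiting spectral distributions of block-rescaled empirical covariance matrices. arXiv:2201.07621.
\bibitem[Muirhead(1982)]{Mu} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Nourdin et al.(2014)]{NPV} Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124.
\bibitem[Wachter(1980)]{W80} Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.} 8.
\end{thebibliography}
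\end{document}
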